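# Sketching Both Sides in One Loop: Optimal Recovery Rates for Big and High-dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative primal-dual sketch of Wang, Lee, Mahdavi, Kolar and Srebro solves a large ridge regression problem through subproblems in which both the samples and the features are compressed. It uses two nested loops, and its guarantee requires order $\log(1/\epsilon)\log(\kappa/\epsilon)$ subproblems, where $\kappa$ is the condition number. Later methods shrink the subproblems to the effective dimension $d_\lambda$, but keep the inner loop. We show that the inner loop is unnecessary. We give a single iteration that solves one doubly sketched problem per step. With Gaussian sketches of size $s$, it converges at rate $O(\sqrt{(d_\lambda+\log s)/s})$ per step, and $\kappa$ appears in neither the rate nor the prefactor. As $s/d_\lambda$ grows, it takes $(2+o(1))\log(1/\epsilon)/\log(s/d_\lambda)+O(1)$ steps. We prove that this number of passes over the data is optimal, including the leading constant. We also show that $O(\log(1/\epsilon))$ subproblems suffice for sub-Gaussian and sparse sketches, and for Gaussian sketches only slightly larger than $d_\lambda$.

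## 1 Introduction

Sketching replaces a large data matrix by a small random compression of it. Solving one sketched problem gives a coarse answer, but the same sketch can be reused to correct that answer repeatedly. The iterative Hessian sketch (IHS) of Pilanci and Wainwright (2016) does this after compressing the $n$ samples. Iterative dual random projection (IDRP) (Zhang et al., 2014) does it after compressing the $p$ features. In both cases one dimension of the subproblem stays large. Wang et al. (2016) showed that the two methods are dual to each other and ran one inside the other. Their iterative primal-dual sketch (IPDS) only solves problems whose two dimensions are proportional to the rank of the data. The price is that the lengths of the two loops multiply.

Subsequent work replaced the rank by the effective dimension $d_\lambda$ (Avron et al., 2017; Chowdhury et al., 2018). One-sided methods with sketch size $s$ now converge at rate $O(\sqrt{d_\lambda/s})$ (Ozaslan et al., 2019; Lacotte and Pilanci, 2020); see Ma et al. (2026) for recent results on refreshed sketches. The two-sided methods that we know of remain nested. Ozaslan et al. (2019) add momentum to the nested scheme. Dereziński et al. (2025) use three levels and obtain running time $\widetilde O(\mathrm{nnz}(X)\log^3(\kappa/\epsilon)+d_\lambda^\omega)$. Dereziński and Sidford (2025) use recursive preconditioning to handle a broader class of spectra. Their headline bounds are linear in $\log(1/\epsilon)$, but assume a polynomially bounded condition number and absorb its logarithm into $\widetilde O(\cdot)$.

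In this paper we remove the nesting. We write the primal and dual optimality conditions as one linear system and sketch its two off-diagonal blocks separately. The resulting preconditioner can be inverted *exactly* with one doubly sketched solve. With Gaussian sketches, the method converges at the rate of the one-sided methods, up to a constant and an additive $\log s$ next to $d_\lambda$, although its subproblems have size $s\times s$ rather than $s\times p$. We then prove a matching lower bound for all methods that see the two sketches and make further matrix-vector queries. Finally, we extend the condition-free guarantee to other sketch distributions and to any oversampling ratio larger than one.

**Organization** Section 2 recalls the nested method, and Section 3 derives the single-loop method. Section 4 states the upper and lower bounds. Section 5 discusses what remains open. The proofs of the results in Section 4 are in Appendix A.

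**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a nonzero $X\in\mathbb R^{n\times p}$ and $\lambda>0$, let $H=X^\top X/n+\lambda I$ and

$$\|w\|_X^2=\frac{\|Xw\|^2}{n},\qquad \|w\|_H^2=\|w\|_X^2+\lambda\|w\|^2,\qquad \kappa=\frac{\|H\|}{\lambda},\qquad d_\lambda=\operatorname{tr}\Big(\frac{X^\top X}{n}H^{-1}\Big).$$

Note that $d_\lambda\le\operatorname{rank}(X)$. The sketching matrices are $\Pi\in\mathbb R^{n\times m}$ and $R\in\mathbb R^{p\times d}$, and $s=\min(m,d)$. They are *Gaussian sketches* if all their entries are independent, with laws $\mathcal N(0,1/m)$ and $\mathcal N(0,1/d)$ respectively. Throughout, $\epsilon,\delta\in(0,1/2)$, and arithmetic is exact.

## 2 Nested Sketching and the Cost of the Inner Loop

We consider the ridge regression problem

$$w^*=\arg\min_{w\in\mathbb R^p}\ \frac1{2n}\|y-Xw\|^2+\frac\lambda2\|w\|^2. \tag{2.1}$$

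The solution and its dual $\alpha^*$ are determined by

$$\alpha^*=y-Xw^*,\qquad w^*=\frac{X^\top\alpha^*}{\lambda n}. \tag{2.2}$$

Let $\widetilde X=\Pi^\top XR\in\mathbb R^{m\times d}$. By a *call* we mean the minimization of one quadratic with Hessian $\widetilde X^\top\widetilde X/n+\lambda I$.

IPDS runs a one-sided method as its outer loop and solves each outer subproblem by a sequence of calls. Passing between primal and dual variables through (2.2) can magnify an error by a power of $\kappa$, so the inner loop is run to high accuracy. Theorem 5.9 and Corollaries 5.10–5.11 of Wang et al. (2016) take $m$ and $d$ proportional to $\operatorname{rank}(X)$. For normalized data, they guarantee $\|w-w^*\|_X\le\epsilon$ after order $\log(1/\epsilon)$ outer steps, each with order $\log(\kappa/\epsilon)$ calls. Restarting can shorten the inner loops to order $\log\kappa$, but does not remove them. Table 1 compares the guarantees.

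| Approach | Subproblem | Sketch size scales with | Order of number of solves |
|---|---|---|---|
| One-sided (Ozaslan et al.; Lacotte and Pilanci) | $s\times p$ | $d_\lambda$ | $\log(1/\epsilon)/\log(s/d_\lambda)$ |
| IPDS (Wang et al.) | $s\times s$ | $\operatorname{rank}(X)$ | $\log(1/\epsilon)\log(\kappa/\epsilon)$ |
| Multi-level (Dereziński et al., 2025) | $s\times s$ | $d_\lambda$ | $\log^3(\kappa/\epsilon)$ |
| This paper | $s\times s$ | $d_\lambda$ | $\log(1/\epsilon)/\log(s/d_\lambda)$ |

Table 1: Iterative sketching methods for (2.1).

## 3 Primal-Dual Sketch as a Single Preconditioned Iteration

Set $A=X/\sqrt{\lambda n}$ and $b=y/\sqrt{\lambda n}$, and define

$$J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad S=\begin{pmatrix}\Pi&0\\0&R\end{pmatrix},\qquad x=\begin{pmatrix}\alpha/\sqrt{\lambda n}\\ w\end{pmatrix},\qquad r=\begin{pmatrix}b\\0\end{pmatrix}.$$

Then (2.2) reads $(I+J)x^*=r$, and $J$ is skew-symmetric. We precondition this system by $I+SS^\top J$. With step size $\gamma$, the iteration is

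$$x^{(t+1)}=x^{(t)}+\gamma\,(I+SS^\top J)^{-1}\big(r-(I+J)x^{(t)}\big),\qquad x^{(0)}=0. \tag{3.1}$$

Algorithm 1 expresses it in the original variables.

---

**Algorithm 1:** Single-Loop Primal-Dual Sketch.

**Input:** data $X,y$, parameter $\lambda$, sketches $\Pi,R$, step size $\gamma$.

**Initialization:** $w^{(0)}=0$ and $\alpha^{(0)}=0$.

**For** $t=0,1,2,\ldots$

1. Compute $f=y-Xw^{(t)}-\alpha^{(t)}$ and $g=X^\top\alpha^{(t)}/(\lambda n)-w^{(t)}$.
2. Make one call:
$$z=\arg\min_{z\in\mathbb R^d}\ \frac1{2n}\|\Pi^\top Xg-\widetilde Xz\|^2+\frac\lambda2\|z\|^2+\frac1n\langle (XR)^\top f,z\rangle .$$
3. Set $u=\Pi^\top Xg-\widetilde Xz$.
4. Set $\alpha^{(t+1)}=\alpha^{(t)}+\gamma(f-\Pi u)$ and $w^{(t+1)}=w^{(t)}+\gamma(g-Rz)$.

---

For $\gamma=1$, the algorithm contains three known methods. If $R=I$, the primal iterates are those of IHS. If $\Pi=I$, the dual iterates are those of the Hessian sketch applied to the dual problem. If both sketches are zero, it is the basic primal-dual fixed point iteration studied by Ribeiro and Richtárik (2018).

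We measure the primal iterate as in IHS and the dual iterate as in IDRP:

$$\mathcal E_t^2=\|w^{(t)}-w^*\|_X^2+\lambda\Big\|\frac{X^\top\alpha^{(t)}}{\lambda n}-w^*\Big\|^2,\qquad\text{so that}\quad \mathcal E_0=\|w^*\|_H .$$

The analysis uses

$$e^{(t)}=J(x^{(t)}-x^*),\qquad F=J(I+J)^{-1},\qquad \Delta=SS^\top-I,\qquad T=F\Delta .$$

It also uses the inner product $\langle e,e'\rangle_S=e^\top(I+SS^\top)e'$. We denote the associated vector and operator norms by $\|\cdot\|_S$.

**Lemma 3.1.** *For all $\Pi$ and $R$, the matrices $I+SS^\top J$ and $I+T$ are invertible, and Algorithm 1 performs (3.1). Moreover,*

$$\mathcal E_t=\sqrt\lambda\,\|e^{(t)}\|,\qquad e^{(t+1)}=\big(I-\gamma(I+T)^{-1}\big)e^{(t)}. \tag{3.2}$$

*If $\gamma=1$, then also*

$$\|w^{(t+1)}-w^*\|_H\le\sqrt\lambda\,(1+\|R\|)\big(\|e^{(t)}\|_S+\|e^{(t+1)}\|_S\big). \tag{3.3}$$

*Proof.* The matrix $I+S^\top JS$ is invertible because $S^\top JS$ is skew-symmetric. The Woodbury formula gives

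$$(I+SS^\top J)^{-1}=I-S(I+S^\top JS)^{-1}S^\top J .$$

The residual in (3.1) is $(f/\sqrt{\lambda n},g)$. Write its image under $(I+S^\top JS)^{-1}S^\top J$ as $(u/\sqrt{\lambda n},z)$. This means that

$$u+\widetilde Xz=\Pi^\top Xg,\qquad \lambda n z-\widetilde X^\top u=-(XR)^\top f,$$

which are steps 2 and 3 of the algorithm.

The first identity in (3.2) is the definition of $e^{(t)}$, written in blocks. Next, $(I+J)(I+T)=I+JSS^\top$, which has the same determinant as $I+SS^\top J$. Hence $I+T$ is invertible, and

$$J(I+SS^\top J)^{-1}(I+J)=(I+JSS^\top)^{-1}(I+J)J=(I+T)^{-1}J.$$

This proves the recursion. For $\gamma=1$, rearranging (3.1) gives

$$x^{(t+1)}-x^*=-e^{(t)}-SS^\top\big(e^{(t+1)}-e^{(t)}\big).$$

Take the second block and use $\|A(w^{(t+1)}-w^*)\|\le\|e^{(t+1)}\|$ to obtain (3.3). $\square$

## 4 Theoretical Analysis

The data enter the recursion (3.2) only through $F$, which has norm at most one for every $\kappa$. The difficulty is that $T$ is not symmetric and need not be small: $\|T\|$ can be of order $\sqrt{n/m}$. We first bound the powers of $T$ for Gaussian sketches and show that the resulting rate is optimal. We then treat other distributions and smaller sketches. In all upper bounds, $X$ and $y$ are fixed before the sketches are drawn.

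### 4.1 Analysis for Gaussian sketches

Our main result is the following.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. Let $\Pi,R$ be Gaussian sketches, set*

$$k=\Big\lceil 2d_\lambda+\log\frac{12s}{\delta}\Big\rceil,\qquad q=C_0\sqrt{\frac ks},$$

*and suppose that $q<1/2$. With probability at least $1-\delta$, Algorithm 1 with $\gamma=1$ satisfies, for all $t\ge0$,*

$$\mathcal E_t\le\sqrt3\Big(\frac q{1-q}\Big)^t\|w^*\|_H, \tag{4.1}$$

$$\|w^{(t+1)}-w^*\|_H\le 2\sqrt3\,(1+\|R\|)\Big(\frac q{1-q}\Big)^t\|w^*\|_H. \tag{4.2}$$

**Corollary 4.2.** *Let $k_0=d_\lambda+\log(1/\delta)$, and suppose that $s/k_0$ exceeds a universal constant. With probability at least $1-\delta$, Algorithm 1 reaches $\mathcal E_t\le\epsilon\|w^*\|_H$ within $O(1+\log(1/\epsilon)/\log(s/k_0))$ calls. As $s/k_0\to\infty$, the number of calls is at most*

$$1+(2+o(1))\,\frac{\log(2/\epsilon)}{\log(s/k_0)}.$$

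*Proof.* We have $k/k_0=O(1+\log(s/k_0))$, so $\log(1/(2q))=(\tfrac12-o(1))\log(s/k_0)$. Apply (4.1). $\square$

**Remark.**

- Since $\|w^{(t)}-w^*\|_X\le\mathcal E_t$, the bound (4.1) controls the error used by Wang et al. (2016), with the same type of subproblem. It requires no low-rank assumption and no alignment of $w^*$ with the leading singular vectors.
- The bound (4.2) controls a single vector in the stronger norm $\|\cdot\|_H$. With probability at least $1-2\exp(-d/2)$ we have $\|R\|\le2+\sqrt{p/d}$. This norm therefore costs an *additive* $O(1+\log(2+p/d)/\log(s/k_0))$ calls.

### 4.2 A matching lower bound

A *$t$-round method with sketch size $s$* knows $y$ and $\lambda$. It chooses matrices $\Pi,R$ with at most $s$ columns each, independently of $X$, and receives $\Pi^\top X$ and $XR$. In each of $t$ adaptive rounds it then chooses vectors $u,v$ and receives $X^\top u$ and $Xv$. Finally it outputs $\widehat w$. It may use randomness and unlimited computation. Algorithm 1 with $m=d=s$ and $t$ calls is such a method.

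**Theorem 4.3.** *Let $s\ge1$ and $t\ge0$ be integers, let $0<k\le s$, and let $\lambda>0$. There are a vector $y$ and a random matrix $X$ such that, for every $t$-round method with sketch size $s$, with probability at least $0.99$ we have $d_\lambda\le k$ and*

$$\|\widehat w-w^*\|_X\ge\frac1{32}\left(\frac1{128}\sqrt{\frac k{s+t+3}}\right)^{t+3}\|w^*\|_H .$$

**Remark.** Suppose that a method uses $t\le s$ rounds and attains relative error $\epsilon$ with probability $2/3$ whenever $d_\lambda\le k$. Then

$$t\ge\frac{2\log(1/\epsilon)}{\log(s/k)+O(1)}-3 .$$

For $k\ge1$ and fixed $\delta$, this matches Corollary 4.2, including the constant $2$. In this range, exact computations with the large sketches $\Pi^\top X$ and $XR$ give no leading-order advantage over one small call per round.

### 4.3 Analysis for sub-Gaussian and sparse sketches

We call a random matrix $\Pi$ a *$(\zeta,h,\delta)$-embedding* if, for each fixed matrix $C$, with probability at least $1-\delta$,

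$$\|C^\top(\Pi\Pi^\top-I)C\|\le\zeta\Big(\|C\|^2+\frac{\|C\|_F^2}{h}\Big)\qquad\text{and}\qquad\|\Pi^\top C\|_F^2\le2\|C\|_F^2. \tag{4.3}$$

Suppose that $\sqrt m\,\Pi$ has i.i.d. centered sub-Gaussian entries of variance one, and that $\zeta\le1$. Then $\Pi$ is such an embedding once $m\ge C'(h+\log(1/\delta))/\zeta^2$, where $C'$ depends only on the sub-Gaussian norm. The first inequality is the stable-rank matrix product bound of Cohen et al. (2016), and the second follows from Bernstein's inequality.

**Theorem 4.4.** *Let $0<\eta\le1/10$. Suppose that $\Pi$ and $R$ are independent, and that each is both an $(\eta/2,\,8d_\lambda/\eta^2,\,\delta)$-embedding and a $(1,\,64d_\lambda/\eta^4,\,\delta)$-embedding. With probability at least $1-8\delta$, Algorithm 1 with $\gamma=1$ satisfies, for all $t\ge0$,*

$$\mathcal E_t\le\sqrt\lambda\,\|e^{(t)}\|_S\le11\,(4\eta)^{t-1}\|w^*\|_H .$$

**Remark.** For sub-Gaussian sketches, the class used by Wang et al. (2016), we can take $\eta=O((k_0/s)^{1/4})$. The number of calls is again $O(1+\log(1/\epsilon)/\log(s/k_0))$, with leading constant $4$ in place of $2$.

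### 4.4 Analysis for sketches close to the effective dimension

The preceding theorems need $s$ to be a sufficiently large multiple of $d_\lambda$. A smaller step size removes this requirement. In fact, it gives convergence for every pair of sketches.

**Proposition 4.5.** *Let $\Pi,R$ be arbitrary, and let $K\ge\max\{\|I+T\|_S,\|(I+T)^{-1}\|_S\}$. If $0<\gamma\le1/(1+K^2)$, then*

$$\|e^{(t)}\|_S^2\le(1+K^2)\Big(1-\frac\gamma{1+K^2}\Big)^t\|e^{(0)}\|_S^2 .$$

**Theorem 4.6.** *For every $\theta\in(0,1]$ there are $\gamma,c\in(0,1)$ and $C$, depending only on $\theta$, with the following property. Let $\Pi,R$ be Gaussian sketches with $s\ge(1+\theta)d_\lambda+C\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 1 with step size $\gamma$ satisfies, for all $t\ge0$,*

$$\mathcal E_t\le C(1-c)^t\|w^*\|_H .$$

### 4.5 Runtime comparison

Gaussian sketches are expensive to apply, so we record what Theorem 4.4 gives for sparse sketches. Let $M=\mathrm{nnz}(X)+n+p$, and let $\omega>2$ be an admissible matrix multiplication exponent.

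**Corollary 4.7.** *Given $k\in[1,M]$ with $k\ge d_\lambda$, Algorithm 1 with sparse sketches finds $w$ with $\|w-w^*\|_H\le\epsilon\|w^*\|_H$, with probability at least $1-\delta$, in*

$$\widetilde O\big((M+k^2)\log(1/\epsilon)+k^\omega\big)$$

*operations. Here $\widetilde O$ hides only powers of $\log(M/\delta)$.*

Thus the factor $\log^3(\kappa/\epsilon)$ that multiplies the input size in Dereziński et al. (2025) becomes $\log(1/\epsilon)$.

## 5 Conclusion and Discussion

Sample reduction and feature reduction can share one loop. The resulting method needs no inner tolerance, its number of calls does not depend on the condition number, and with Gaussian sketches its number of rounds is asymptotically optimal.

Several questions remain. We obtain the sharp leading constant only for Gaussian sketches. Choosing the sketch size requires an upper bound on $d_\lambda$. The results concern exact arithmetic, and we report no experiments, so the numerical stability of the method is still to be studied. It would also be useful to find a single-loop method for non-quadratic losses.

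## A Appendix

We begin with some facts used in several proofs. The matrix $J$ is normal, and

$$F=D^2+J(I-J^2)^{-1},\qquad D^2:=F^\top F=FF^\top=\begin{pmatrix}AA^\top(I+AA^\top)^{-1}&0\\0&A^\top A(I+A^\top A)^{-1}\end{pmatrix}, \tag{A.1}$$

where $D\succeq0$. The second summand of $F$ is skew-symmetric with zero diagonal blocks. Each diagonal block of $D^2$ has trace $d_\lambda$. In particular, $\|F\|\le1$ and $\|F\|_F^2=2d_\lambda$.

Let $Z=[\,S\ \ I\,]$ and $\Theta=\operatorname{diag}(I_{m+d},-I_{n+p})$. Then

$$\|e\|_S=\|Z^\top e\|,\qquad ZZ^\top=2I+\Delta,\qquad Z\Theta Z^\top=\Delta. \tag{A.2}$$

For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+\xi$ of $\sqrt i$, with probability at least $1-2\exp(-\xi^2/2)$ (Davidson and Szarek, 2001). We call this the *singular value bound*. We also use $\mathbb P(\chi_j^2\ge2j)\le\exp(-j/8)$ and $\mathbb P(\chi_j^2\le j/2)\le\exp(-j/16)$.

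### A.1 Proof of Theorem 4.1

We compare moments with those of a $k\times k$ Wishart matrix. Termwise comparison with a smaller Gaussian model is a technique of Haagerup and Thorbjørnsen (1999) and Bandeira and van Handel (2016). It applies here because both diagonal blocks of $F$ have small trace, even though the nuclear norm of $F$ can be large.

Let $P_1,P_2$ be the projectors onto the two coordinate blocks of $\mathbb R^{n+p}$, and fix a unit vector $v$. Call a deterministic matrix $C$ *light* if

$$\|C\|\le1,\qquad\|C\|_F^2\le k,\qquad|\operatorname{tr}(P_cC)|\le k\quad(c=1,2).$$

By (A.1), the matrices $F$, $F^\top$ and $D^2$ are light. A *word* is an expression $\operatorname{tr}(\Delta C_1\Delta C_2\cdots\Delta C_\ell)$ with $\ell\ge1$, in which each $C_i$ is light or is $vv^\top$. It is *anchored* if $vv^\top$ occurs in it.

**Lemma A.1.** *Let $k\le s$. Let $\Phi$ be a product of words with $L\le6k$ factors $\Delta$ in total, and suppose that $u$ of the words are not anchored. Then $|\mathbb E\Phi|\le k^u\rho^L$, where $\rho=C_*\sqrt{k/s}$ and $C_*\ge1$ is universal.*

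*Proof.* Put $m_1=m$ and $m_2=d$. The columns of $S$ are independent vectors $g_{c,a}\sim\mathcal N(0,P_c/m_c)$, and

$$\Delta=\sum_{c=1}^2\sum_{a=1}^{m_c}\big(g_{c,a}g_{c,a}^\top-\mathbb E\,g_{c,a}g_{c,a}^\top\big).$$

Each occurrence of $\Delta$ thus supplies two Gaussian vectors, which we call its legs. By Wick's formula for centered quadratic factors (Janson, 1997, Chapter 3), $\mathbb E\Phi$ is a sum over the perfect matchings of the $2L$ legs in which no occurrence has its two legs matched together. A matched pair contributes the covariance $P_c/m_c$ if both legs have the same index $(c,a)$, and zero otherwise.

Fix a matching. It determines two families of cycles.

*Sketch cycles* are formed by the matching together with the links joining the two legs of each occurrence. The index $(c,a)$ is constant on such a cycle. If the cycle contains $\ell$ occurrences, its scalar factors and the sum over $a$ give $m_c^{1-\ell}\le s^{1-\ell}$. Every cycle has $\ell\ge2$, so there are at most $2^{L/2}$ ways to choose the labels $c$.

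*Data cycles* are formed by the matching together with the matrices $C_i$, each of which joins the two legs next to it. Such a cycle contributes the trace of a product of its matrices, possibly transposed, with projectors $P_c$ between them. If it contains $vv^\top$, this trace has absolute value at most $1$. Otherwise its absolute value is at most $k$. For a single matrix this is the trace condition. For two or more, bound two of them in Frobenius norm and the others in spectral norm.

Now define $\Phi^\circ$ by making three replacements in $\Phi$:

- Replace $\Delta$ by $\Delta^\circ=\Gamma\Gamma^\top-I_k$, where $\Gamma\in\mathbb R^{k\times s}$ has i.i.d. $\mathcal N(0,1/s)$ entries.
- Replace $vv^\top$ by a fixed rank-one orthogonal projector on $\mathbb R^k$.
- Replace every other $C_i$ by $I_k$.

The expansion of $\mathbb E\Phi^\circ$ runs over the same matchings. In it, each sketch cycle contributes exactly $s^{1-\ell}$, and each data cycle contributes exactly the bound $1$ or $k$ found above. Therefore

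$$|\mathbb E\Phi|\le2^{L/2}\,\mathbb E\Phi^\circ\le2^{L/2}k^u\,\mathbb E\|\Delta^\circ\|^L .$$

By the singular value bound, $\|\Delta^\circ\|\le2\psi+\psi^2$, where $\psi=(\sqrt k+\xi)/\sqrt s$ and $\xi\ge0$ is a random variable with $\mathbb P(\xi>x)\le2\exp(-x^2/2)$. Since $L\le6k$, we have $(\mathbb E\xi^{2L})^{1/(2L)}=O(\sqrt k)$. As $k\le s$, it follows that $(\mathbb E\|\Delta^\circ\|^L)^{1/L}=O(\sqrt{k/s})$. $\square$

We now prove the theorem with $C_0=\exp(1)\,C_*$, so that $q=\exp(1)\,\rho$. The assumption $q<1/2$ implies $\rho\le1$ and $s\ge16k$. If $e^{(0)}=0$, the claims follow from Lemma 3.1. Otherwise take $v=e^{(0)}/\|e^{(0)}\|$.

*Step 1: short powers applied to $v$.* The $\chi^2$ bound gives $\|v\|_S\le\sqrt3$, except with probability $2\exp(-s/8)$. For $1\le j\le k$, (A.2) gives

$$\|T^jv\|_S^2=v^\top(\Delta F^\top)^j(2I+\Delta)(F\Delta)^jv=2\Phi_1+\Phi_2,$$

where $\Phi_1$ and $\Phi_2$ are anchored words with $2j$ and $2j+1$ factors $\Delta$. Let $\ell=\lceil k/j\rceil$. Then $j\ell\ge k$ and $(2j+1)\ell\le6k$. Expanding the $\ell$-th power and applying Lemma A.1 gives

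$$\mathbb E\|T^jv\|_S^{2\ell}\le3^\ell\rho^{2j\ell}.$$

By Markov's inequality, $\|T^jv\|_S\le\sqrt3\,q^j$, except with probability $\exp(-2k)$.

*Step 2: one long power.* Let $Y=(F\Delta)^{k-1}F$. By (A.2), $Z^\top T^k=(Z^\top YZ)\Theta Z^\top$. Hence

$$\|T^k\|_S^2\le\|Z^\top YZ\|_F^2=\operatorname{tr}\big((2I+\Delta)Y(2I+\Delta)Y^\top\big).$$

Since $k\ge2$, the right side is a combination of four words. Their coefficients sum to $9$, and each has between $2k-2$ and $2k$ factors $\Delta$. The expectation is therefore at most $9k\rho^{2k-2}\le9s\rho^{2k}$. Thus $\|T^k\|_S\le q^k$, except with probability $9s\exp(-2k)$.

*Step 3: conclusion.* The failure probabilities sum to at most $12s\exp(-2k)\le\delta$. Outside these events, division of $j$ by $k$ with remainder gives

$$\|T^jv\|_S\le\sqrt3\,q^j\qquad\text{for all }j\ge0,$$

and the spectral radius of $T$ is at most $q<1$. For $t\ge1$, (3.2) yields

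$$e^{(t)}=T^t(I+T)^{-t}e^{(0)}=\sum_{j\ge0}(-1)^j\binom{t+j-1}{j}T^{t+j}e^{(0)}.$$

Consequently $\|e^{(t)}\|_S\le\sqrt3\,q^t(1-q)^{-t}\|e^{(0)}\|$, which also holds for $t=0$. Lemma 3.1 now gives (4.1) and (4.2). $\square$

### A.2 Proof of Theorem 4.3

We use the fact that the unqueried part of a Gaussian matrix stays Gaussian. This approach to query lower bounds appears in Simchowitz et al. (2018) and Braverman et al. (2020); see also Dereziński et al. (2026).

*The instance.* Put $h=s+t+3$, $p=64h$, $n=4p$ and $\sigma^2=k/(16p)$. Let $b$ be a fixed unit vector, and let $A$ have i.i.d. $\mathcal N(0,\sigma^2/p)$ entries. Except with probability $2\exp(-p/8)$,

$$\sigma/2\le\sigma_{\min}(A)\le\|A\|\le4\sigma\le1. \tag{A.3}$$

On this event, $d_\lambda\le p\|A\|^2\le k$, and $\|x\|\le\|(I+J)x\|\le\sqrt2\|x\|$ for all $x$.

*The information revealed.* Fix the randomness of the method. We reveal $A^\top$ on growing subspaces $U_j\subset\mathbb R^n$, and $A$ on growing subspaces $V_j\subset\mathbb R^p$. Start with

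$$U_0=(\operatorname{range}\Pi+\operatorname{span}b)\cap b^\perp,\qquad V_0=\operatorname{range}R .$$

In an extra first round, query $u=b$. Both sketches are then known. Run the $t$ rounds of the method. Finish with two extra rounds, which query $v=\widehat w$ and then $u=b-A\widehat w$.

By orthogonalizing the queries, and adding arbitrary ones when necessary, we may assume that round $j+1$ adds unit vectors $u\perp U_j$ and $v\perp V_j$. All these subspaces have dimension at most $h$. By induction and rotation invariance, conditionally on the first $j$ rounds, the compression of $A$ to $U_j^\perp\times V_j^\perp$ has i.i.d. $\mathcal N(0,\sigma^2/p)$ entries in orthonormal bases. Define

$$\beta_j=\min_{x\in U_j\oplus V_j}\|r-(I+J)x\| .$$

*The initial residual.* Every $x\in U_0\oplus V_0$ is orthogonal to the unit vector $r$. On (A.3),

$$\|r-(I+J)x\|\ge\|x^*-x\|\ge\langle x^*,r\rangle=\|x^*\|^2\ge\tfrac12 .$$

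Hence $\beta_0\ge1/2$.

*One round.* Let $\mathcal L=\operatorname{span}r+(I+J)(U_j\oplus V_j)$, which is known after round $j$. Define

$$U'=\{u'\perp U_{j+1}:(u',0)\perp\mathcal L\},\qquad V'=\{v'\perp V_{j+1}:(0,v')\perp\mathcal L\}.$$

Both spaces are determined before round $j+1$ is answered, and both have codimension at most $3h+1\le p/2$. The $\chi^2$ bound shows that, except with conditional probability $2\exp(-p/32)$,

$$\|P_{U'}Av\|\ge\sigma/2,\qquad\|P_{V'}A^\top u\|\ge\sigma/2. \tag{A.4}$$

Write the minimizer for $\beta_{j+1}$ as $x'+(c_1u,c_2v)$, where $x'\in U_j\oplus V_j$. The projection of its residual onto $U'\oplus V'$ is

$$(-c_2P_{U'}Av,\ c_1P_{V'}A^\top u).$$

Thus $\|(c_1,c_2)\|\le2\beta_{j+1}/\sigma$. Using $x'$ as a candidate for $\beta_j$, we get

$$\beta_j\le\beta_{j+1}+\sqrt2\,\|(c_1,c_2)\|\le\frac4\sigma\,\beta_{j+1}.$$

*The output.* Since $h\ge4$, the event (A.3) and all the events (A.4) hold with probability at least $1-4h\exp(-2h)\ge0.99$. The vector $(b-A\widehat w,\widehat w)$ lies in $U_{t+3}\oplus V_{t+3}$, and its residual is $(0,(I+A^\top A)(w^*-\widehat w))$. Therefore

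$$2\|\widehat w-w^*\|\ge\beta_{t+3}\ge\tfrac12(\sigma/4)^{t+3}.$$

Finally, $\|Jx^*\|\le4\sigma$, so

$$\frac{\|\widehat w-w^*\|_X}{\|w^*\|_H}=\frac{\|A(\widehat w-w^*)\|}{\|Jx^*\|}\ge\frac{\|\widehat w-w^*\|}{8}\ge\frac1{32}\Big(\frac\sigma4\Big)^{t+3}.$$

Substituting $\sigma/4=\sqrt{k/h}/128$ completes the proof. $\square$

### A.3 Proof of Theorem 4.4

For $\tau\in(0,1)$, let $Q$ be the spectral projector of $D$ for the eigenvalues larger than $\tau$. It is block diagonal and commutes with $F$. Set $F_\tau=F(I-Q)$.

**Lemma A.2.** *Let $\Pi,R$ be independent $(1,h,\delta)$-embeddings, and let $\nu=\max\{\tau,\sqrt{d_\lambda/h}\}$. With probability at least $1-4\delta$,*

$$\|Z^\top F_\tau Z\|\le5\nu+3\nu^2 .$$

*Proof.* Let $D_\tau=D(I-Q)$. By (A.1),

$$F_\tau=D_\tau^2+\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}$$

for some $B$. The matrix $B$ and each diagonal block of $D_\tau$ have norm at most $\tau$ and squared Frobenius norm at most $d_\lambda$.

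If $\|C\|\le a\nu$ and $\|C\|_F^2\le a^2d_\lambda$, then (4.3) gives $\|\Pi^\top C\|\le\sqrt3\,a\nu$, and likewise for $R$. Applying this to the two blocks of $D_\tau$ gives

$$\|S^\top F_\tau\|=\|F_\tau S\|=\|S^\top D_\tau\|\le\sqrt3\,\nu .$$

Applying (4.3) to $R$ and $B^\top$ gives $\|BR\|\le\sqrt3\,\nu$ and $\|BR\|_F^2\le2d_\lambda$. Now condition on $R$ and take $C=BR$, with $a=\sqrt3$. This gives $\|\Pi^\top BR\|\le3\nu$, and hence $\|S^\top F_\tau S\|\le3\nu^2+3\nu$.

The block diagonal part of $Z^\top F_\tau Z$ thus has norm at most $3\nu^2+3\nu$. Its off-diagonal part has norm at most $\sqrt3\,\nu$. $\square$

To prove the theorem, take $\tau=\eta^2/8$ and $G=(DQ)^{1/2}$. We can write $FQ=GOG$, where $O=FD^{+}Q$ has norm at most one. Each diagonal block of $G$ has norm at most one and squared Frobenius norm at most $d_\lambda/\tau$.

Apply (4.3) to the two blocks of $G$ and to the two blocks of $e^{(0)}$, and apply Lemma A.2 with $\nu=\tau$. With probability at least $1-8\delta$,

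$$\|G\Delta G\|\le\eta,\qquad\|Z^\top F_\tau Z\|\le\eta^2,\qquad\|e^{(0)}\|_S\le\sqrt3\,\|e^{(0)}\| .$$

By (A.2), it follows that $\|Z^\top G\|\le\sqrt{2+\eta}\le3/2$. Define the norm

$$\|e\|_\diamond=\max\{\|G\Delta e\|,\ \eta\|e\|_S\}.$$

It satisfies $\eta\|e\|_S\le\|e\|_\diamond\le\tfrac32\|e\|_S$. From the decomposition $Te=GO(G\Delta e)+F_\tau Z\Theta Z^\top e$ we obtain

$$\|G\Delta Te\|\le\eta\|G\Delta e\|+\tfrac32\eta^2\|e\|_S,\qquad \|Te\|_S\le\tfrac32\|G\Delta e\|+\eta^2\|e\|_S .$$

Hence $\|T\|_\diamond\le5\eta/2\le1/4$, and so $\|T(I+T)^{-1}\|_\diamond\le4\eta$. By (3.2),

$$\|e^{(t)}\|_S\le\frac3{2\eta}(4\eta)^t\|e^{(0)}\|_S\le6\sqrt3\,(4\eta)^{t-1}\|e^{(0)}\| .\qquad\square$$

### A.4 Proof of Proposition 4.5

Let $W=(I+T)^{-1}$ and $g=We$. Then $(I+JSS^\top)g=(I+J)e$, that is, $g-e=J(e-SS^\top g)$. Since $J$ is skew-symmetric, $g-e$ is orthogonal to $e-SS^\top g$. Expanding this relation gives

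$$\langle e,We\rangle_S=\|e\|^2+\|S^\top We\|^2\qquad\text{for all }e. \tag{A.5}$$

The right side need not be comparable to $\|e\|_S^2$. As in hypocoercivity arguments (Villani, 2009), we enlarge the energy. Let

$$\Psi(e)=\|e\|_S^2+\|We\|_S^2\le(1+K^2)\min\{\|e\|_S^2,\|We\|_S^2\}.$$

Applying (A.5) to both $e$ and $We$ gives

$$\langle e,We\rangle_S+\langle We,W^2e\rangle_S\ge\|S^\top We\|^2+\|We\|^2=\|We\|_S^2 .$$

Since $\Psi(We)\le(1+K^2)\|We\|_S^2$, we conclude that

$$\Psi(e-\gamma We)\le\Psi(e)-2\gamma\|We\|_S^2+\gamma^2\Psi(We)\le\Psi(e)-\gamma\|We\|_S^2\le\Big(1-\frac\gamma{1+K^2}\Big)\Psi(e).$$

Iterating this inequality along (3.2) proves the claim. $\square$

### A.5 Proof of Theorem 4.6

In this proof, $\lesssim$ hides constants that depend only on $\theta$. Define $Q$ and $F_\tau$ as in Appendix A.3, with $\tau^2=(1+\theta/2)/(1+\theta)$. Each block of $Q$ has rank at most $d_\lambda/\tau^2\le s/(1+\theta/2)$. Put $a=\tfrac12\big(1-(1+\theta/2)^{-1/2}\big)$. If $C$ is large enough, then with probability at least $1-\delta$,

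$$a\|Qg\|\le\|S^\top Qg\|\le2\|Qg\|\ \text{ for all }g,\qquad\|Z^\top F_\tau Z\|\lesssim1,\qquad\|e^{(0)}\|_S\le\sqrt3\,\|e^{(0)}\| .$$

These statements follow, in order, from the singular value bound, from Lemma A.2 with $h$ a small constant multiple of $s$, and from the $\chi^2$ bound. By Proposition 4.5, it suffices to show that $\|I+T\|_S\lesssim1$ and $\|W\|_S\lesssim1$ on this event.

For the first bound, use $F=QFQ+F_\tau$ and (A.2):

$$\|T\|_S\le\|Z^\top FZ\|\le\|Z^\top Q\|^2+\|Z^\top F_\tau Z\|\lesssim1 .$$

For the second, let $g=We$ and $g'=(I-Q)g$, and write $\mu=\|e\|_S+\|S^\top g\|$. Applying $I-Q$ to $(I+T)g=e$ gives

$$g'=(I-Q)e+F_\tau g'-F_\tau SS^\top g. \tag{A.6}$$

Since $\|F_\tau\|\le\tau<1$, this implies $\|g'\|\lesssim\mu$. Multiplying (A.6) by $S^\top$ then gives $\|S^\top g'\|\lesssim\mu$. Next,

$$a\|Qg\|\le\|S^\top g\|+\|S^\top g'\|\lesssim\mu .$$

Hence $\|g\|_S\lesssim\mu$. Finally, (A.5) gives $\|S^\top g\|^2\le\|e\|_S\|g\|_S$. Therefore

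$$\|g\|_S\lesssim\|e\|_S+\sqrt{\|e\|_S\|g\|_S},$$

which implies $\|g\|_S\lesssim\|e\|_S$. $\square$

### A.6 Proof of Corollary 4.7

We use the following result of Cohen (2016). For $\zeta,\delta'\in(0,1/2)$, there is a random $\Pi$ with $m=O(j\log(j/\delta')/\zeta^2)$ columns that preserves squared norms on a fixed $j$-dimensional subspace within $1\pm\zeta$, with probability at least $1-\delta'$. Its rows have unit norm and $O(\log(j/\delta')/\zeta)$ nonzero entries.

To obtain (4.3), we use a block decomposition as in Cohen et al. (2016). Split the left singular vectors of $C$ into consecutive groups of size $\lceil h\rceil$, in decreasing order of singular value. Let $\sigma_i$ be the largest singular value in group $i$. Take $j=2\lceil h\rceil$ and $\delta'=\delta/(8M^2)$. With probability at least $1-\delta/8$, the subspace guarantee holds on the span of every pair of groups.

In the basis of right singular vectors, block $(i,i')$ of $C^\top(\Pi\Pi^\top-I)C$ then has norm at most $\zeta\sigma_i\sigma_{i'}$. The whole matrix has norm at most

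$$\zeta\sum_i\sigma_i^2\le\zeta\big(\|C\|^2+\|C\|_F^2/h\big).$$

The Frobenius inequality in (4.3) holds on the same event. The same construction applies to $R$.

Take $\eta=1/10$, $\zeta=1/20$ and $h=64k/\eta^4$. Then $m,d=\widetilde O(k)$, and Theorem 4.4 applies with failure probability $\delta$. Since $\|R\|\le\sqrt p$, inequality (3.3) shows that $O(\log(p/\epsilon))$ iterations suffice. Forming $\widetilde X$ and inverting the small Hessian take $\widetilde O(M+k^\omega)$ operations. Each iteration then takes $\widetilde O(M+k^2)$ operations, with $X$, $\Pi$ and $R$ applied separately. $\square$
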